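# The Exact Price of Bounded Randomisation in Robust Reachability–Cost Synthesis for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy for an interval Markov decision process (IMDP) is robust if it meets its specification however an adversary picks the transition probabilities, step by step, from their intervals. Multi-objective synthesis procedures commonly return a *mixture*: one of a few deterministic strategies is drawn at the start and followed forever. We determine exactly what this format loses in the worst case, for specifications with one lower bound on a reachability probability and one upper bound on an expected non-negative cost. Suppose that some robust strategy achieves probability $p$ at cost $c>0$, and let $0<v<p<1$. We give an explicit threshold $\psi(v,p)$. If $\rho>\psi(v,p)$, a mixture whose size is independent of the model achieves probability $v$ at cost $\rho c$. If $\rho<\psi(v,p)$, there are $k$-step IMDPs of polynomial size on which this takes $2^{\Omega(k)}$ deterministic strategies. For instance, $\psi(p/2,p)=\ln^2(e/p)$, and no finite factor suffices for $v=p$.

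## 1 Introduction

*Interval Markov decision processes* (IMDPs) [7] describe controlled stochastic systems whose transition probabilities are known only up to intervals. In robust synthesis, an adversary called *nature* resolves this uncertainty as the system runs. A specification usually has several parts. A standard example asks a robot to reach its destination with probability at least $p$, at an expected travel cost of at most $c$.

On ordinary MDPs, such specifications need little randomisation. The achievable values are generated by convex combinations of the values of deterministic strategies [5,6]. For two step-bounded objectives it is enough to toss one biased coin and then follow one of two deterministic strategies. Hahn, Hashemi, Hermanns, Lahijanian and Turrini [8] proposed the same format for IMDPs. Their procedure collects deterministic strategies by optimising weighted sums, and chooses among them in a single initial draw.

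A five-state example shows that this procedure is not complete (Example 4). One may try to repair it by mixing more strategies, giving them memory, or selecting them differently. In this paper, we determine how far any such repair can go for one reachability bound and one non-negative cost bound.

Let the required probability be lowered from $p$ to $v$, where $0<v<p<1$. We ask by what factor the cost bound must grow for a bounded number of deterministic strategies to suffice on every IMDP. For $v\ge p/2$ the threshold is

$$
\frac{1-v}{p-v}\quad\text{if } v\ge\tfrac12,
\qquad\qquad
\frac{v}{p-v}\,\ln^2\frac{e}{2v}\quad\text{if } v\le\tfrac12 .
$$

Equation (1) gives it for all $v$. Above the threshold, it suffices to follow one deterministic plan and to draw at random when to abandon it. Below the threshold, some models need a number of strategies exponential in the step bound, even if these strategies have unlimited memory.

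*Related work.* Two lines of research are closest: multi-objective synthesis, and games with limited randomness.

In the first, Main and Randour [11] prove that $d+1$ deterministic strategies suffice for $d$ payoffs in an MDP, provided the expected payoffs are finite under all strategies. Chen et al. [4] show that an adversary changes the picture: multi-objective stochastic games are not determined, and strategies need both randomisation and memory. Later work gives decidability for stopping games with two objectives [2]. These results do not quantify what mixtures lose against an adversary, and we know of no published bound of that kind for IMDPs.

In the second, Neyman and Okada [12] bound the entropy of a mixed strategy, and O'Connell and Stearns [14] bound its support. Both treat repeated games with simultaneous moves. In an IMDP the moves alternate, and a single objective needs no randomness [9,13].

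Several ideas in our proofs have earlier sources. Passing promised values from a state to its successors is standard [4]. The game in which one player names a direction and the other a sign is due to Spencer [16] and to Kohn and Serfaty [10]. Charging each random choice against the remaining randomness follows [12,14]. Obtaining a sharp inequality from a function with a separate convexity property in each variable is the method of Burkholder [3]; see also Aumann and Hart [1].

*Structure of the paper.* Section 2 fixes notation. Section 3 states the results and describes both constructions. Section 4 evaluates the bounds on sample specifications, and Section 5 concludes. The proofs are in Appendix A.

## 2 Mathematical Preliminaries

Logarithms are natural. Partial derivatives are written as subscripts, as in $\psi_v$ and $\psi_p$. We use the following case of Sion's minimax theorem [15]. Let $X$ and $Y$ be non-empty convex subsets of Euclidean spaces, with $Y$ compact. If $F\colon X\times Y\to\mathbb R$ is continuous, concave in $x$ and convex in $y$, then $\sup_x\min_yF=\min_y\sup_xF$.

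### 2.1 Interval Markov Decision Processes

We work with the model of [8].

**Definition 1 (IMDP).** An IMDP consists of a finite state set $S$, an initial state $\bar s$, a finite non-empty set of actions for each state, and a function $I$. This function assigns to each triple $(s,a,s')$ either $0$ or a closed interval contained in $(0,1]$. The set $\mathcal H^a_s$ of distributions $\theta$ on $S$ with $\theta(s')\in I(s,a,s')$ for all $s'$ must be non-empty, where $0$ is read as $\{0\}$.

Each $\mathcal H^a_s$ is compact and convex, and all its members have the same support.

A *path* is an alternating sequence of states and actions, and $|\xi|$ is the number of actions in a finite path $\xi$. A *strategy* $\sigma$ maps each finite path to a distribution on the available actions. It is *deterministic* if each of these distributions is concentrated on one action. A *nature* $\pi$ maps a finite path ending in $s$ and an action $a$ to an element of $\mathcal H^a_s$. Together they induce a probability measure $\Pr^{\sigma,\pi}$ on infinite paths.

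A *reward structure* $\mathtt r$ assigns a number to each state–action pair. Throughout, these numbers are non-negative, and we call them *costs*.

**Definition 2 (Mixture).** A *mixture of size $m$* consists of deterministic strategies $\sigma_1,\dots,\sigma_m$ and weights $\lambda_j\ge0$ with sum $1$. Under a nature $\pi$ it induces the measure $\sum_j\lambda_j\Pr^{\sigma_j,\pi}$.

The strategies $\sigma_j$ may use the whole history. Nature may be chosen with knowledge of the mixture, but it learns about the drawn index only through the path.

## 3 Bounded Randomisation in Robust Strategy Synthesis for IMDPs

### 3.1 Reachability–Cost Queries

**Definition 3 (Reachability–Cost Predicate).** Fix a target set $T\subseteq S$, a reward structure $\mathtt r$ and step bounds $k_1,k_2\in\mathbb N\cup\{\infty\}$. A strategy or mixture *satisfies*

$$
\varphi(p,c)=\big([T]^{\le k_1}_{\ge p},\ [\mathtt r]^{\le k_2}_{\le c}\big)
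$$

if, under every nature, it reaches $T$ within $k_1$ steps with probability at least $p$, and the expected cost of its first $k_2$ steps is at most $c$. The predicate is *satisfiable* if some strategy satisfies it.

**Example 4.** The only action of $\bar s$ leads to $s_1$ and $s_2$, each with interval $[\frac14,\frac34]$. There are two absorbing states, *goal* and *fail*.

- In $s_1$, action $a$ leads to fail, and action $b$ leads to goal at cost $2$.
- In $s_2$, action $a$ leads to goal with probability $\frac14$ and otherwise to fail. Action $b$ leads to goal at cost $3$.

All other costs are zero. Consider $\varphi(\frac12,1)$ with $T=\{\text{goal}\}$ and $k_1=k_2=2$.

Let $\beta_i$ be the probability of playing $b$ in $s_i$, and put $x=\beta_1-\frac12$ and $y=\frac34(\beta_2-\frac13)$. The predicate says that, for all $\theta\in[\frac14,\frac34]$,

$$
\theta x+(1-\theta)y\ge0\qquad\text{and}\qquad 2\theta x+4(1-\theta)y\le0 .
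$$

The second inequality at $\theta=\frac12$ makes the first one tight at the interior point $\theta=\frac13$. So the only solution is $x=y=0$, that is, $(\beta_1,\beta_2)=(\frac12,\frac13)$. A mixture with weights $\lambda$ and $1-\lambda$ has $\beta_1,\beta_2\in\{0,\lambda,1-\lambda,1\}$. Hence the predicate is satisfiable, but no mixture of size two satisfies it. ◊

**Remark 5.** The synthesis algorithm of [8] is specified to accept only when the bounds are dominated by a convex combination of worst-case value vectors of deterministic strategies. In the plane two such vectors suffice, and the corresponding mixture then satisfies the predicate. Example 4 therefore contradicts the completeness stated there. The step that fails equates the worst case of a weighted sum with the weighted sum of the worst cases, although different objectives can have different worst natures. The PSPACE-hardness result of [8] is unaffected.

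We now allow any number of strategies, as long as it does not depend on the model.

**Definition 6 (Price of Bounded Randomisation).** Let $0<v\le p<1$. A factor $\rho>0$ is *sufficient* if there is an $m$ with the following property. For all IMDPs, all $T,\mathtt r,k_1,k_2$ and all $c>0$, if $\varphi(p,c)$ is satisfiable, then a mixture of size $m$ satisfies $\varphi(v,\rho c)$. The *price* at $(v,p)$ is the infimum of the sufficient factors.

A weighted sum gives a baseline.

**Proposition 7.** *Let $0<v<p\le1$ and $c>0$, and let the step bounds be finite. If $\varphi(p,c)$ is satisfiable, then one deterministic strategy satisfies $\varphi\big(v,\frac{1-v}{p-v}c\big)$. For a single deterministic strategy, this factor cannot be improved in general.*

### 3.2 The Price of Bounded Randomisation

Put $\ell(v)=\ln\frac{e}{2v}$ for $0<v\le\frac12$, and

$$
g(v)=\begin{cases}v\,\ell(v)^2&\text{if }0<v\le\frac12,\\ 1-v&\text{if }\frac12\le v<1.\end{cases}
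$$

The map $v\mapsto v(1+\ell(v))$ has derivative $\ell(v)\ge1$ and sends $(0,\frac12]$ onto $(0,1]$. Let $\gamma$ be its inverse, and note that $\gamma(p)\le p/2$. With $b(p)=\big(\ell(\gamma(p))-1\big)/\gamma(p)$, define

$$
\psi(v,p)=\begin{cases}1+b(p)\,v&\text{if }0\le v\le\gamma(p),\\[1mm] \dfrac{g(v)}{p-v}&\text{if }\gamma(p)\le v<p.\end{cases}\tag{1}
$$

We also set $\psi(0,0)=1$, and $\psi(p,p)=\infty$ for $0<p<1$.

**Theorem 8.** *Let $0<v<p\le1$, $c>0$ and $0<\varepsilon\le\frac12$. Suppose that $\varphi(p,c)$ is satisfiable in an IMDP with non-negative costs, for finite or infinite step bounds. Then a mixture of size $\lceil200\,\varepsilon^{-1}\ln^2(1/\varepsilon)\rceil$ satisfies*

$$
\varphi\big(v-\varepsilon,\ (1+\varepsilon)\,\psi(v,p)\,c\big).
$$

**Theorem 9.** *Fix $0<v\le p<1$ and $0<\rho<\psi(v,p)$. There is a constant $c_0>0$ such that, for every sufficiently large $k$, some IMDP with non-negative costs has the following properties.*

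1. *Its size is polynomial in $k$, each state has at most two actions, and every path reaches a cost-free absorbing state within $k$ steps.*
2. *The predicate $\varphi(p,1)$ is satisfied by a memoryless randomised strategy, and by a mixture of size at most $2^{k/2}$.*
3. *Every mixture that satisfies $\varphi(v,\rho)$ has size at least $2^{c_0k}$.*

*Each step bound may be taken to be $k$ or $\infty$.*

**Corollary 10.** *For $0<v\le p<1$, the price of bounded randomisation is $\psi(v,p)$.*

Both theorems rest on the following properties.

**Lemma 11.** *The function $g$ is concave and twice continuously differentiable. On $\{0\le v<p\le1\}$:*

*(a) $\psi$ is continuously differentiable, and $\psi_p<0$ for $v>0$. On compact convex subsets, $\psi_p$ is Lipschitz in $v$.*

*(b) $\psi$ is convex and non-decreasing in $v$, and $\psi(0,p)=\psi(v,1)=1$. For $p<1$, $\psi(v,p)\to\infty$ as $v\to p$.*

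*(c) $1/\psi$ is concave in $p$.*

### 3.3 Robust Synthesis of Small Mixtures

We start from any strategy that satisfies the predicate. After a given path, let $p$ be its worst-case reachability probability and $q$ its worst-case remaining cost. Our plan carries a *promise* $v$: it undertakes to reach $T$ with probability $v$ at cost about $q\,\psi(v,p)$. Call $v$ *admissible for $p$* if $v=0$ or $0<v<p$.

The only random decision is whether to *give up*, which means switching to a deterministic strategy of cost at most $q$. If the plan continues with probability $\alpha^j$, it must raise its promise to $v\alpha^{-j}$. Here we fix $0<\eta\le\frac14$ and put

$$
\alpha=\frac1{1+\eta},\qquad\Lambda=\frac1{1-6\eta^2}.
$$

The first lemma replaces a random choice of action by one action and a chance of giving up.

**Lemma 12.** *Let $(p,q)$ be a convex combination of finitely many points $(p_a,q_a)\in[0,1)\times(0,\infty)$, and let $0<v<p$. There are an index $a$ and an integer $j\ge0$ such that $w=v\alpha^{-j}<p_a$ and*

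$$
(1-\alpha^j)\,q+\alpha^jq_a\,\psi(w,p_a)\le\Lambda^j\,q\,\psi(v,p).
$$

The second lemma distributes a promise over the successor states without knowing nature's choice.

**Lemma 13.** *Let $\mathcal H$ be a non-empty compact convex set of distributions with full support on a finite set, and let $(p_s,q_s)\in[0,1)\times(0,\infty)$ for each element $s$. Put $p=\min_{\theta\in\mathcal H}\sum_s\theta(s)p_s$ and $q=\max_{\theta\in\mathcal H}\sum_s\theta(s)q_s$. For $0<w<p$ there are numbers $v_s$, admissible for $p_s$, such that every $\theta\in\mathcal H$ satisfies*

$$
\sum_s\theta(s)v_s\ge w\qquad\text{and}\qquad\sum_s\theta(s)\,q_s\,\psi(v_s,p_s)\le q\,\psi(w,p).
$$

Algorithm 1 combines the two lemmas. Its horizon $K$ and its inputs to the lemmas are specified in Appendix A.5.

> **Algorithm 1.** The deterministic strategy $\sigma_J$, for $J\in\{0,\dots,m-1\}$.
>
> 1. Start with promise $v$ and counter $n=0$.
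> 2. If the promise is $0$, or $K$ steps have been made, give up.
> 3. Obtain $a$, $j$ and $w$ from Lemma 12. If $n+j>J$, give up.
> 4. Obtain $(v_s)$ from Lemma 13, play $a$, and observe the successor $s$.
> 5. Set the promise to $v_s$ and the counter to $n+j$. Go to line 2.

The mixture draws $J$ with $\Pr[J\ge n]=\alpha^n$ for $0\le n<m$. Each unit of the counter lowers the probability of continuing by a fraction of order $\eta$, but adds only a fraction of order $\eta^2$ to the cost. This is why $m$ can be independent of the model. The construction transforms a given strategy; it does not decide satisfiability.

### 3.4 Models that Need Large Mixtures

The models for Theorem 9 have positive integer parameters $N,R,L$ with $N\ge2L$, and an initial probability $p_0$ that is a multiple of $h=1/N$. Let $Z=\{0,h^2,2h^2,\dots,L\}$. Write $\langle x\rangle$ for the largest integer power of $1+h^3$ that is at most $x$.

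A *position* is a state $(t,p,q)$, where $0\le t\le R$, $p\in\{0,h,\dots,1\}$, and $q$ is an integer power of $1+h^3$. It is *final* if $t=R$ or $p\in\{0,1\}$. The initial state is $(0,p_0,1)$, and only reachable states are kept.

- A non-final position has one action. Its successors are a *stop state* $(p,q)$ and the *offers* $(t,p,q,z)$ for $z\in Z$. Each has the interval $[h^3/|Z|,1]$.
- An offer has two actions, $+$ and $-$. They lead with probability one to $\big(t+1,\ p\pm h,\ \langle q(1\pm hz)\rangle\big)$.
- A stop state or final position has one action, of cost $q$. It leads to *goal* with probability $p$ and to *fail* otherwise.

The states goal and fail are absorbing, $T=\{\text{goal}\}$, and all other costs are zero. The costs span an exponential range, but have polynomial bit length for the parameters we use.

Thus nature names a rate $z$ at which probability is traded against cost, and the controller must buy or sell. Fair coin tosses make all trades harmless. Against a predictable controller, nature can choose $z$ so that either answer causes a loss of order $h^2$. Avoiding this loss takes randomness in a number of rounds of order $h^{-2}$.

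**Remark 14.** Theorem 9 remains true if all intervals must have width at most a fixed positive constant. Both theorems also hold for finite turn-based stochastic games. Appendix A.7 gives the changes.

## 4 Case Studies

We evaluate the bounds on two kinds of specification. The figures are worst cases over all models and are not measurements on a particular one. The third column is the factor of Proposition 7.

| $p$ | $v$ | One deterministic strategy | Bounded mixtures, $\psi(v,p)$ |
|---|---|---|---|
| 0.95 | 0.94 | 6 | 6 |
| 0.95 | 0.90 | 2 | 2 |
| $10^{-1}$ | $p/2$ | 19 | 10.9 |
| $10^{-3}$ | $p/2$ | 1,999 | 62.5 |
| $10^{-6}$ | $p/2$ | 1,999,999 | 219.5 |

### 4.1 Likely Targets

The robot study in [8] asks for probability $0.95$ at expected distance $50$. Suppose that we know only that these bounds are satisfiable, and that we accept probability $0.94$. No method that returns mixtures of bounded size can then promise a distance below $300$. More generally, for $v\ge\frac12$ and finite step bounds $k$, mixtures of size $2^{o(k)}$ have the same worst-case factor as one deterministic strategy.

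### 4.2 Unlikely Targets

For small $p$, bounded randomisation helps a great deal. To keep half of the probability, a deterministic strategy needs the factor $(2-p)/p$. The price for bounded mixtures is $\ln^2(e/p)$.

## 5 Concluding Remarks

We have found the exact worst-case price of mixing boundedly many deterministic strategies in IMDPs, for one reachability bound and one non-negative cost bound. Above that price, the size of the mixture is independent of the model. Below it, the size can be exponential in the step bound.

Our upper bound uses the fact that costs can be rescaled freely. We therefore leave open the exact trade-off for two reachability objectives, as well as the case of three or more objectives. We have not tried to optimise the dependence on $\varepsilon$ in Theorem 8.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 7

Put $\mu=c/(p-v)$. Consider the payoff that equals the indicator of reaching $T$ in time, minus the cost divided by $\mu$. A strategy satisfying $\varphi(p,c)$ gives it expectation at least $v$ under every nature. Backward induction on the finite tree of paths yields a deterministic strategy with the same guarantee. Under every nature, this strategy has reachability probability at least $v$ and cost at most $\mu(1-v)$.

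For tightness, take $0<x<v$ and a one-step MDP with two actions. The first reaches $T$ with probability $x$ at no cost. The second reaches $T$ surely at cost $c(1-x)/(p-x)$. Playing the second with probability $(p-x)/(1-x)$ satisfies $\varphi(p,c)$. A deterministic strategy that achieves probability $v$ must play the second action. Now let $x\to v$. ∎

### A.2 Proof of Lemma 11

For $v\le\frac12$ we have $g'=\ell^2-2\ell$ and $g''=-2(\ell-1)/v\le0$. At $v=\frac12$, both branches give $(g,g',g'')=(\frac12,-1,0)$. This proves the claim about $g$.

Write $\gamma=\gamma(p)$ and $l=\ell(\gamma)$. Then

$$
p-\gamma=\gamma l,\qquad\gamma'(p)=1/l,\qquad b'(p)=-1/\gamma^2 .
$$

(a) At $v=\gamma$, both branches of (1) have value $l$, $v$-derivative $(l-1)/\gamma$ and $p$-derivative $-1/\gamma$. So $\psi$ is continuously differentiable. On the two branches, $\psi_p$ equals $-v/\gamma^2$ and $-g(v)/(p-v)^2$. This gives the sign and the Lipschitz property.

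(b) The first branch is affine in $v$, with slope $b(p)\ge0$. On the second branch, with $d=p-v$,

$$
\psi_{vv}=\frac{g''}{d}+\frac{2g'}{d^2}+\frac{2g}{d^3}.\tag{2}
$$

If $v\le\frac12$, put $t=d/v$ and $\ell=\ell(v)$. Then $t\le\ell$ because $v\ge\gamma$, and

$$
\psi_{vv}=\frac{2v}{d^3}\,(\ell-t)\big((\ell-1)t+\ell\big)\ge0 .
$$

If $v\ge\frac12$, then $\psi=1+(1-p)/(p-v)$ is convex in $v$. The boundary values follow from $\gamma(1)=\frac12$ and $b(1)=0$. The limit follows from $g(p)>0$.

(c) On the second branch, $1/\psi$ is affine in $p$. On the first, $\psi_{pp}=2v/(\gamma^3l)$ and $\gamma\psi=\gamma+(l-1)v$. Therefore

$$
\psi^3\,(1/\psi)_{pp}=2\psi_p^2-\psi\psi_{pp}=\frac{2v}{\gamma^4l}\,(v-\gamma)\le0 .
$$

Together with (a), this gives concavity. ∎

### A.3 Proof of Lemma 12

**Rounding.** We first show that, for any $p\in(0,1]$,

$$
\gamma(p)\le w\le(1+\eta)\gamma(p)\quad\Longrightarrow\quad w<p\ \text{ and }\ \psi(w,p)\le\Lambda\,(1+b(p)w).\tag{3}
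$$

Let $\gamma=\gamma(p)\le p/2$ and $x\in[\gamma,w]$. Then $d=p-x\ge\gamma/2$. Since $g$ is concave and tends to $0$ at $0$, we have $g'(x)\le g(x)/x$. By (2),

$$
\psi_{vv}(x,p)\le\psi(x,p)\Big(\frac2{xd}+\frac2{d^2}\Big)\le\frac{12\,\psi(w,p)}{\gamma^2}.
$$

Taylor's formula at $\gamma$ gives $\psi(w,p)\le1+b(p)w+6\eta^2\psi(w,p)$, which proves (3).

**First raise.** Let $i\ge0$ be least with $u=v\alpha^{-i}\ge\gamma(p)$. Then $u<p$ and

$$
(1-\alpha^i)+\alpha^i\psi(u,p)\le\Lambda^i\psi(v,p).\tag{4}
$$

This is trivial for $i=0$. For $i\ge1$ we have $v<\gamma(p)$, and (3) bounds the left side by $\Lambda(1+b(p)v)=\Lambda\psi(v,p)$.

**Choice of the action.** Put $\mu=q/(p-u)$, so that $q\psi(u,p)=\mu g(u)$. The numbers $q_a-\mu(p_a-u)$ average to zero. Choose $a$ with

$$
q_a\le\mu(p_a-u).
$$

Since $q_a>0$, we have $p_a>u$.

**Second raise.** Let $i'\ge0$ be least with $w=u\alpha^{-i'}\ge\gamma(p_a)$. Then $w<p_a$, by (3) if $i'\ge1$. We claim that

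$$
(1-\alpha^{i'})\,q+\alpha^{i'}q_a\psi(w,p_a)\le\Lambda^{i'}\mu g(u).\tag{5}
$$

If $i'=0$, the left side is $q_ag(u)/(p_a-u)\le\mu g(u)$.

Otherwise put $\bar u=\gamma(p_a)$, so that $u<\bar u\le\frac12$, and put $l=\ell(u)$ and $\bar l=\ell(\bar u)$. From $\gamma(p)\le u<\gamma(p_a)$ we obtain $p-u\le ul<p_a-u$. In particular, $q\le\mu ul$. By (3), the left side of (5) is at most $\Lambda\mu E(w)$, where

$$
E(x)=\Big(1-\frac ux\Big)ul+\frac ux\,(p_a-u)\big(1+b(p_a)x\big).
$$

The function $E$ is a constant plus $(u/x)(p_a-u-ul)$, so it is decreasing. Use $p_a=\bar u(1+\bar l)$ and $1+b(p_a)\bar u=\bar l$, and then $1-u/\bar u\le\ln(\bar u/u)=l-\bar l$. This gives

$$
E(w)\le E(\bar u)=u\Big(\bar l^{\,2}+(l+\bar l)\Big(1-\frac u{\bar u}\Big)\Big)\le ul^2=g(u),
$$

which proves (5).

Finally, let $j=i+i'$. By (5) and then (4),

$$
(1-\alpha^j)q+\alpha^jq_a\psi(w,p_a)\le(1-\alpha^i)q+\alpha^i\Lambda^{i'}q\psi(u,p)\le\Lambda^jq\psi(v,p).\qquad∎
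$$

### A.4 Proof of Lemma 13

For $(p,c)\in[0,1)\times(0,\infty)$, define

$$
W(p,c)=\max\{\,v-c\,\psi(v,p)\mid v\text{ admissible for }p\,\}.
$$

The maximum exists by Lemma 11(b), and $W(p,c)\ge-c=W(0,c)$. The first three steps show that $W$ is convex.

**Upper semicontinuity.** Let $(p_n,c_n)\to(p,c)$, and pass to a subsequence along which maximisers $v_n$ converge to some $v$. If $p=0$, then $W(p_n,c_n)\le p_n-c_n\to W(0,c)$. If $p>0$, the bound $\psi(v_n,p_n)\le1+1/c_n$ and formula (1) exclude $v=p$. Hence $W(p_n,c_n)\to v-c\psi(v,p)\le W(p,c)$.

**Local minorants.** Near each point $(p,c)$ there is a convex function that lies below $W$ and agrees with it at $(p,c)$. If $W(p,c)=-c$, take $(p',c')\mapsto-c'$.

Otherwise $p>0$, and the concave differentiable function $v\mapsto v-c\psi(v,p)$ has constant positive slope on $[0,\gamma(p)]$. So a maximiser $v$ satisfies $v>\gamma(p)$. Put $\mu=c/(p-v)$. For $(p',c')$ near $(p,c)$, the number $v'=p'-c'/\mu$ lies strictly between $\gamma(p')$ and $p'$. Therefore

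$$
W(p',c')\ge v'-\mu g(v'),
$$

with equality at $(p,c)$. The right side is convex in $(p',c')$, because $g$ is concave and $v'$ is affine.

**Convexity.** Restrict $W$ to a segment and subtract the affine function that agrees with it at the endpoints. Suppose the difference is positive somewhere. By upper semicontinuity it has a first maximiser, which is an interior point. The local minorant there, minus the affine function, is convex and has an interior maximum, so it is locally constant. Nearby earlier points are then maximisers too, a contradiction.

Thus $W$ is convex. It is decreasing in $c$. It is non-decreasing in $p$, because it is convex in $p$ and minimal at $p=0$.

**Separation.** Return to the data of the lemma. Let $C$ be the set of pairs $(x,y)$ for which some admissible $(v_s)$ satisfies

$$
x\le\min_{\theta\in\mathcal H}\sum_s\theta(s)v_s\qquad\text{and}\qquad y\ge\max_{\theta'\in\mathcal H}\sum_s\theta'(s)q_s\psi(v_s,p_s).
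$$

We must show that $(w,q\psi(w,p))\in C$. The set $C$ is convex by Lemma 11(b). It is closed, because a bound on $y$ confines each $v_s$ to a compact set of admissible values.

If the point were outside $C$, a functional $\lambda_1x-\lambda_2y$ with $\lambda_1,\lambda_2\ge0$ would be strictly larger at the point than its supremum on $C$. As $x\le1$ and $y\ge0$ on $C$, this remains true when both coefficients are increased slightly. So we may take the functional to be $\lambda x-y$ with $\lambda>0$. However,

$$
\begin{aligned}
\sup_C(\lambda x-y)
&=\min_{\theta,\theta'\in\mathcal H}\ \sum_s\lambda\theta(s)\,W\Big(p_s,\frac{\theta'(s)q_s}{\lambda\theta(s)}\Big)\\
&\ge\min_{\theta,\theta'\in\mathcal H}\ \lambda\,W\Big(\sum_s\theta(s)p_s,\ \frac1\lambda\sum_s\theta'(s)q_s\Big)\\
&\ge\lambda\,W(p,q/\lambda)\ \ge\ \lambda w-q\psi(w,p).
\end{aligned}
$$

The four steps use the minimax theorem, Jensen's inequality, monotonicity of $W$, and the definition of $W$. This contradicts the separation. ∎

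### A.5 Proof of Theorem 8

Put $\eta=\varepsilon/(100\ln(1/\varepsilon))$ and $m=\lceil2\eta^{-1}\ln(1/\varepsilon)\rceil$, which is the size in the theorem. Then

$$
\alpha^m\le e^{-m\eta/2}\le\varepsilon\qquad\text{and}\qquad\Lambda^m\le e^{7m\eta^2}\le e^{0.21\varepsilon}.\tag{6}
$$

**A finite horizon.** Let $\sigma$ satisfy $\varphi(p,c)$, and let $p'<p$. There is a finite $K\le k_1$ such that $\sigma$ reaches $T$ within $K$ steps with probability greater than $p'$ under every nature. For finite $k_1$, take $K=k_1$. For $k_1=\infty$, note that the natures form a compact space in the product topology. The sets of natures for which a given $K$ works are open, increase with $K$, and cover this space. So one of them is the whole space.

**Values of $\sigma$.** Let $0<\zeta<1$. We consider only paths $\xi$ from $\bar s$ that have positive probability under $\sigma$; this condition does not depend on nature. Define:

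- $P(\xi)$ as $1-\zeta$ times the worst-case probability, given $\xi$, that the whole path visits $T$ within its first $K$ steps;
- $Q(\xi)$ as $\zeta$ plus the worst-case expected cost incurred after $\xi$ and within the first $k_2$ steps.

Define $P(\xi,a)$ and $Q(\xi,a)$ likewise, given also that the next action is $a$. Let $s_\xi$ be the last state of $\xi$. Put $r(\xi,a)=\mathtt r(s_\xi,a)$ if $|\xi|<k_2$, and $r(\xi,a)=0$ otherwise. Since nature chooses independently after different paths,

$$
\begin{aligned}
\big(P(\xi),Q(\xi)\big)&=\sum_a\sigma(\xi)(a)\,\big(P(\xi,a),Q(\xi,a)\big),\\
P(\xi,a)&=\min_{\theta\in\mathcal H^a_{s_\xi}}\sum_s\theta(s)P(\xi as),\\
Q(\xi,a)&=r(\xi,a)+\max_{\theta\in\mathcal H^a_{s_\xi}}\sum_s\theta(s)Q(\xi as).
\end{aligned}
$$

As $Q(\bar s)\le c+\zeta$, all these pairs lie in $[0,1)\times(0,\infty)$. By Lemma 11(a), we can choose $p'$ close to $p$ and $\zeta$ small so that $v<P(\bar s)$ and

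$$
Q(\bar s)\,\psi(v,P(\bar s))\le(1+\varepsilon/4)\,c\,\psi(v,p).\tag{7}
$$

**Giving up.** Let $\tau$ be a deterministic strategy that chooses, in the support of $\sigma(\xi)$, an action minimising $Q(\xi,a)$. Under $\tau$ and any nature, the accumulated cost plus $Q$ is a supermartingale. By monotone convergence, the expected cost of $\tau$ after $\xi$ is at most $Q(\xi)$. To give up means to follow $\tau$ forever.

**The mixture.** At a path $\xi$, Algorithm 1 applies Lemma 12 to the points $(P(\xi,a),Q(\xi,a))$ with $a$ in the support of $\sigma(\xi)$. It applies Lemma 13 to $\mathcal H^a_{s_\xi}$ and the points $(P(\xi as),Q(\xi as))$. Fix the outputs of the lemmas independently of $J$.

Ignoring the test against $J$, we obtain a finite tree of paths, each with a promise $v(\xi)$ and a counter $n(\xi)$. Under a given nature, a path $\xi$ of this tree has the same probability under all $\sigma_J$ with $J\ge n(\xi)$. So, conditional on $J\ge n(\xi)$, the path reveals nothing more about $J$.

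*Claim.* Let $\xi$ be in the tree, with $n=n(\xi)<m$. Under any nature, conditional on $\xi$ and on $J\ge n$:

- $T$ is visited within the first $K$ steps with probability at least $v(\xi)-\alpha^{m-n}$;
- the expected remaining cost is at most $\Lambda^{m-n}Q(\xi)\,\psi(v(\xi),P(\xi))$.

We argue by backward induction. If all these strategies give up at $\xi$, the cost bound holds because $\psi\ge1$. For the probability bound there are three cases:

- If $v(\xi)=0$, there is nothing to prove.
- If $|\xi|=K$ and $v(\xi)>0$, then $P(\xi)>0$, so $\xi$ has already visited $T$.
- If $n+j\ge m$, then $v(\xi)=\alpha^jw\le\alpha^{m-n}$.

Otherwise $n+j<m$, and the mixture continues with conditional probability $\alpha^j$. By induction and Lemma 13, the reachability probability is at least

$$
\alpha^j(w-\alpha^{m-n-j})=v(\xi)-\alpha^{m-n}.
$$

With $r=r(\xi,a)$, the expected remaining cost is at most

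$$
\begin{aligned}
&(1-\alpha^j)Q(\xi)+\alpha^j\Big(r+\Lambda^{m-n-j}\big(Q(\xi,a)-r\big)\psi(w,P(\xi,a))\Big)\\
&\qquad\le\Lambda^{m-n-j}\Big((1-\alpha^j)Q(\xi)+\alpha^jQ(\xi,a)\,\psi(w,P(\xi,a))\Big).
\end{aligned}
$$

Lemma 12 completes the induction.

Apply the claim at $\bar s$. The theorem follows from (6), (7) and $(1+\varepsilon/4)e^{0.21\varepsilon}\le1+\varepsilon$. ∎

### A.6 Proof of Theorem 9

Write $v_0,p_0$ for the given probabilities. By Lemma 11, we may decrease $v_0$ and then increase $p_0$ slightly while keeping $\rho<\psi(v_0,p_0)$. So assume that $v_0<p_0<1$ and that $p_0$ is rational. All constants below depend only on $v_0,p_0,\rho$.

**A strict version of $\psi$.** Take $0<\varepsilon<\frac12$, and then $0<\varepsilon'<\varepsilon/2$ with $\psi(\varepsilon',\varepsilon)\le1+\varepsilon$. On $D=\{(v,p)\in[0,1]^2\mid v\le p+\varepsilon/4\}$, define

$$
U(v,p)=\psi\big(\varepsilon'+(1-\varepsilon)v,\ \varepsilon+(1-\varepsilon)p\big)+\varepsilon(1+v^2).
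$$

Fix $\varepsilon$ so small that $U(v_0,p_0)>(1+2\varepsilon)\rho$. The arguments of $\psi$ range over a compact convex subset of $\{0<v<p\le1\}$. By Lemma 11:

- $1\le U\le B$ for a constant $B$, and $U$ is Lipschitz;
- $U(v,p)-\varepsilon v^2$ is convex in $v$;
- $U(0,0)\le1+2\varepsilon$, and $U(v,1)\le1+2\varepsilon$ for all $v$;
- the function $z^*=-U_p/U$ is positive, bounded, and Lipschitz in $v$, say with constant $L_0$.

Moreover, $f=1/U$ is uniformly strongly concave in $p$. To see this, fix $v$, let $\phi$ be the reciprocal of the $\psi$-term, and put $\omega=\varepsilon(1+v^2)$. Then $f=\chi(\phi)$ with $\chi(x)=x/(1+\omega x)$. On $[0,1]$ we have $\chi'>0$ and $\chi''\le-\varepsilon/4$. As a function of $p$, $\phi$ is concave, continuously differentiable and piecewise smooth. Its derivative $\phi_p$ is bounded below by a positive constant on $D$. So on each smooth piece,

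$$
f_{pp}=\chi''\phi_p^2+\chi'\phi_{pp}\le-4\delta
$$

for a constant $\delta>0$.

**One trade.** Let $(u,p)$, $(w,p)$ and $(w,p\pm h)$ lie in $D$, for a fixed choice of sign. Since $f_p=z^*f$ and $f\le1$, strong concavity gives

$$
f(w,p\pm h)\le f(w,p)\big(1\pm hz^*(w,p)-2\delta h^2\big).
$$

Multiply by $U(w,p)\,U(w,p\pm h)$. For any $z$ with $|z-z^*(u,p)|\le h^2$, we obtain

$$
(1\pm hz)\,U(w,p\pm h)\ge U(w,p)+2\delta h^2-Bh\big(h^2+L_0|w-u|\big).
$$

Choose an integer $L\ge\max(BL_0,\max_Dz^*)$. For small $h$ it follows that

$$
(1\pm hz)\,U(w,p\pm h)\ge U(w,p)+\delta h^2-Lh|w-u|.\tag{8}
$$

**Parameters.** Put

$$
\beta=\frac{\delta}{2B},\qquad\kappa=\frac{4L^2}{\varepsilon},\qquad R=\Big\lceil\frac{2N^2\ln B}{\beta}\Big\rceil.
$$

Let $N$ be the largest multiple of the denominator of $p_0$ for which $2R+1\le k$. Then $N^2=\Theta(k)$. Take the model of Section 3.4. For large $k$, the step $h=1/N$ is as small as the estimates require. In particular, $h\le\varepsilon/4$, $hL\le\frac12$ and $(1+\beta h^2)^R\ge B$.

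**Properties 1 and 2.** Every path is absorbed within $2R+1$ steps. The exponent of $q$ changes by $O(N^2)$ per round, so it stays of order $O(N^4)$. Hence the number of states and the bit lengths are polynomial in $k$.

Suppose that every offer is answered by a fair coin toss. Under every nature, the coordinate $p$ is then a martingale and $q$ is a supermartingale. So $\varphi(p_0,1)$ holds. The uniform mixture of the $2^R$ fixed sequences of signs induces the same measures.

**Property 3.** Consider a mixture of size $m$ started in a position $(t,p,q)$. Let $V$ be its worst-case reachability probability and $Y$ its worst-case expected cost.

In a non-final position, nature can give any one successor probability $1-h^3$. Applying this to the stop state gives

$$
V\le p+h^3,\tag{9}
$$

which also holds in final positions. Put $C_t=(1+\beta h^2)^{-t}/(1+2\varepsilon)$. We prove by backward induction on $t$, for all mixtures at once, that

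$$
Y\ge q\,C_t\,m^{-\kappa h^2}\,U(v,p)\qquad\text{whenever }0\le v\le\min(V,p).\tag{10}
$$

In a final position, $Y=q$. If $p=1$, or if $p=0$ and hence $v=0$, then $U(v,p)\le1+2\varepsilon$. If $t=R$, then $C_tB\le1$. So (10) holds.

In a non-final position, put $u=\max(0,v-2h^3)$, and choose $z\in Z$ with $|z-z^*(u,p)|\le h^2$. Split the strategies of the mixture by their answer to the offer $z$. Let $m_\pm$ be the sizes of the two groups and $\lambda_\pm$ their total weights. A group of weight zero is omitted from all sums.

After normalisation, the continuations of each group form a mixture in the next position. Let $V_\pm$ and $Y_\pm$ be its worst-case values. Nature can give this offer probability $1-h^3$, and it observes the answer. Hence

$$
V\le h^3+\sum_\pm\lambda_\pm V_\pm,\qquad Y\ge(1-h^3)\sum_\pm\lambda_\pm Y_\pm .\tag{11}
$$

By (9) and (11), $\sum_\pm\lambda_\pm\min(V_\pm,p\pm h)\ge u$. Scaling down, we find numbers $v_\pm\in[0,\min(V_\pm,p\pm h)]$ with $\sum_\pm\lambda_\pm v_\pm=u$. The points $(v_\pm,p)$ and $(v_\pm,p\pm h)$ lie in $D$.

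Put $A_\pm=(1\pm hz)\,U(v_\pm,p\pm h)$, and note that $A_\pm\ge\frac12$. The induction hypothesis and $\langle x\rangle\ge x/(1+h^3)$ give

$$
Y\ge\frac{1-h^3}{1+h^3}\;q\,C_{t+1}\,m^{-\kappa h^2}\,X,\qquad\text{where }X=\sum_\pm\lambda_\pm\Big(\frac m{m_\pm}\Big)^{\kappa h^2}A_\pm .\tag{12}
$$

We claim that $X\ge U(u,p)+\delta h^2$. If only one group has positive weight, then its $v_\pm$ equals $u$, and the claim follows from (8).

Otherwise one group has size at most $m/2$. For this group, $(m/m_\pm)^{\kappa h^2}\ge1+\kappa h^2/2$, and its weight is at least $\lambda_+\lambda_-$. Therefore

$$
X\ge\sum_\pm\lambda_\pm A_\pm+\tfrac14\kappa h^2\lambda_+\lambda_- .
$$

With $\Delta=|v_+-v_-|$, we have

$$
\sum_\pm\lambda_\pm U(v_\pm,p)\ge U(u,p)+\varepsilon\lambda_+\lambda_-\Delta^2,\qquad\sum_\pm\lambda_\pm|v_\pm-u|=2\lambda_+\lambda_-\Delta .
$$

Together with (8), this yields

$$
X\ge U(u,p)+\delta h^2+\lambda_+\lambda_-\Big(\varepsilon\Delta^2-2Lh\Delta+\frac{L^2h^2}{\varepsilon}\Big).
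$$

The bracket is a square, so the claim holds.

Since $U$ is bounded and Lipschitz, and $|u-v|\le2h^3$, for small $h$ we get

$$
\frac{1-h^3}{1+h^3}\,X\ge U(v,p)+\frac{\delta h^2}2\ge(1+\beta h^2)\,U(v,p).
$$

Substituting this in (12) proves (10).

Finally, let a mixture of size $m$ satisfy $\varphi(v_0,\rho)$. At the initial position, (10) gives

$$
\ln m\ge\frac{N^2}{\kappa}\,\ln\frac{U(v_0,p_0)}{(1+2\varepsilon)\rho}.
$$

The last logarithm is a positive constant, and $N^2=\Theta(k)$. ∎

### A.7 Proofs of Corollary 10 and Remark 14

**Corollary 10.** If $\rho>\psi(v,p)$, choose $\varepsilon\le\frac12$ with $v+\varepsilon<p$ and $(1+\varepsilon)\psi(v+\varepsilon,p)\le\rho$. Theorem 8, applied to $v+\varepsilon$, shows that $\rho$ is sufficient. If $\rho<\psi(v,p)$, Theorem 9 shows that it is not. ∎

**Narrow intervals.** Fix an integer $M\ge1$. Replace each successor of a non-final position by $2M$ copies, each with the interval

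$$
\Big[\frac{h^3}{2M(|Z|+1)},\ \frac1M\Big].
$$

Nature can spread probability at least $1-h^3$ evenly over any $M$ copies. So (9) and Properties 1 and 2 still hold.

For the chosen offer, order its copies by the worst-case reachability probability of the mixture from each copy. Spreading the probability over the lowest $M$ copies shows that the first inequality in (11) holds for each of the highest $M$. The argument after (11) then bounds $\sum_\pm\lambda_\pm Y_\pm$ from below for each of these copies. Spreading the probability over them gives (10).

**Games.** A turn-based stochastic game has, besides fixed distributions, moves at which the adversary picks the successor. For Theorem 9, give the non-final positions to the adversary. Inequalities (9) and (11) remain valid.

For Theorem 8, at an adversary's move we have $p=\min_sp_s$ and $q=\max_sq_s$. The choice $v_s=w$ then satisfies the conclusion of Lemma 13, because $\psi$ is non-increasing in $p$. The rest of the proof is unchanged, with $P$ and $Q$ defined on all paths consistent with $\sigma$. ∎
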